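# A short proof of the almost exact recovery boundary for sparse signals

Claude

*Autonomous unpublished manuscript*

## Summary

Xie, Cai & Li (2011) found a condition on sparsity and signal strength under which the Bayes rule classifies almost all of $m$ genetic markers correctly, with an expected number of errors of order $m^{-\gamma}(\log m)^{-1/2}$. We prove their theorem by one chain of inequalities, without computing the rejection region of the rule. The resulting bound is explicit and holds for every $m\geqslant2$ and every signal variance. A change of variable gives the exact error constants, and the condition is shown to be necessary. The same inequalities show that a fixed threshold attains the rate adaptively. The kernel-based procedure originally proposed for this purpose is shown not to attain it.

*Some key words:* Bayes oracle; Exact recovery; Hamming loss; Multiple testing; Sparse normal mixture.

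## 1. Introduction

A genome-wide association study produces a score statistic for each of a very large number of markers, few of which are related to the disease. In planning such a study, one would like to know how strong the signals must be for almost no marker to be misclassified. Xie et al. (2011) answered this question in a normal mixture whose null and nonnull variances may differ, using the calibration of Donoho & Jin (2004). Their Theorem 2, which we take as their main theorem, gives the recovery boundary and the rate at which the errors vanish. Its proof solves a quadratic inequality for the Bayes rejection region, expands the endpoints asymptotically, extracts two exponents involving nested radicals, and solves an inequality for each. We know of no other proof of the full statement.

More is known when the variances are equal. Genovese et al. (2012) and Ji & Jin (2012) obtained the boundary in regression models. Butucea et al. (2018) gave nonasymptotic risk bounds based on the explicit likelihood ratio threshold, and showed that the universal threshold $(2\log m)^{1/2}$ of Donoho & Johnstone (1994) gives exact recovery adaptively. Gao & Stoev (2020) studied exact recovery under dependence. The result closest to our argument is Remark 5 in the arXiv version of Jin & Ke (2016), which notes that above the boundary the universal threshold makes $O\{(\log m)^{-1/2}\}$ errors on average. This is the case $\sigma=1$, $\gamma=0$ below, and we claim no novelty for the tail calculation in that case.

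In this paper, we show that the full theorem requires no knowledge of the Bayes rejection region. The Bayes risk is the area under the smaller of two curves, and it suffices to split this area at one point that does not depend on the alternative. That point already appears in the first step of the adaptive procedure of Xie et al. (2011). We also show that this first step alone has the property claimed in their Theorem 3, and that their second step destroys it. Their Theorem 3 is therefore false as stated, and we prove a corrected version. All proofs are given in the Appendix, and none uses a result of Xie et al. (2011).

## 2. Problem setup and notation

Let $(\theta_i,X_i)$ $(i=1,\ldots,m)$ be independent pairs, where $X_i$ is the score of marker $i$ and $\theta_i$ indicates whether it is associated with the disease. The model is

$$
\theta_i\sim\text{Bernoulli}(\epsilon_m),\qquad X_i\mid\theta_i=0\sim N(0,1),\qquad X_i\mid\theta_i=1\sim N(\mu_m,\sigma^2), \tag{1}
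$$

with $\epsilon_m=m^{-\beta}$ and $\mu_m=(2\tau\log m)^{1/2}$. We allow any $\beta\in(0,1)$, $\tau>0$ and $\sigma>0$, which includes the original range $\beta\in(1/2,1)$, $\sigma\geqslant1$. For a rule with decisions $\delta_i\in\{0,1\}$, the expected numbers of false discoveries and false non-discoveries are

$$
\text{FD}=\sum_{i=1}^m\text{pr}(\theta_i=0,\delta_i=1),\qquad \text{FN}=\sum_{i=1}^m\text{pr}(\theta_i=1,\delta_i=0).
$$

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put

$$
g_0(x)=m(1-\epsilon_m)\varphi(x),\qquad g_1(x)=m\epsilon_m\sigma^{-1}\varphi\{(x-\mu_m)/\sigma\}.
$$

The Bayes oracle rule is $\delta_i=\mathrm I\{g_0(X_i)<g_1(X_i)\}$. It has $\text{FD}=\int_{g_0<g_1}g_0$ and $\text{FN}=\int_{g_1\leqslant g_0}g_1$. Adding these gives the classical formula

$$
\text{FD}+\text{FN}=\int\min\{g_0(x),g_1(x)\}\,\mathrm dx. \tag{2}
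$$

No rule has a smaller total, since the posterior odds of $\theta_i=1$ given all the data are $g_1(X_i)/g_0(X_i)$.

For a target exponent $\gamma\geqslant0$, define

$$
a=(1+\gamma)^{1/2},\quad b=(1+\gamma-\beta)^{1/2},\quad \ell=(2\log m)^{1/2},\quad r_m=m^{-\gamma}(4\pi\log m)^{-1/2}.
$$

Since $\varphi(u\ell)=(2\pi)^{-1/2}m^{-u^2}$ for every $u$, we have

$$
m\varphi(a\ell)=m\epsilon_m\varphi(b\ell)=\ell r_m. \tag{3}
$$

## 3. Sparse marker recovery

### 3·1. *Recovery by the oracle rule*

The first result is Theorem 2 of Xie et al. (2011) with an explicit constant.

**Theorem 1.** *In model* (1), *let $m\geqslant2$ and $\gamma\geqslant0$, and suppose that*

$$
\tau\geqslant\{(1+\gamma)^{1/2}+\sigma(1+\gamma-\beta)^{1/2}\}^2. \tag{4}
$$

*Then the oracle rule satisfies*

$$
\text{FD}+\text{FN}\leqslant(a^{-1}+b^{-1})\,r_m. \tag{5}
$$

*In particular, both* FD *and* FN *are $O\{m^{-\gamma}(\log m)^{-1/2}\}$.*

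Condition (4) says that $\mu_m\geqslant a\ell+\sigma b\ell$. The point $a\ell$ thus lies $a\ell$ null standard deviations above the null mean, and at least $b\ell$ nonnull standard deviations below the nonnull mean. By (3), these are the distances at which each group leaves an expected number of order $r_m$ of its members on the wrong side.

The next result is not needed for Theorem 1. It shows that neither the rate nor the condition can be improved.

**Theorem 2.** *In model* (1), *fix $\beta,\sigma,\tau$ and $\gamma\geqslant0$, and let $m\to\infty$.*

(i) *If equality holds in* (4), *then the oracle rule satisfies*

$$
\text{FD}/r_m\to\kappa/a,\qquad \text{FN}/r_m\to\sigma\kappa/b,\qquad \kappa=\sigma^{-\sigma a/(\sigma a+b)}.
$$

(ii) *If* (4) *fails, then there is an $\eta>0$ such that, for all large $m$, every rule has $\text{FD}+\text{FN}\geqslant m^{-\gamma+\eta}$.*

The right side of (4) increases continuously to infinity with $\gamma$. Any $\tau$ satisfying (4) therefore gives equality for exactly one exponent $\gamma'\geqslant\gamma$, so part (i) determines the exact orders of FD and FN throughout the recovery region. When $\sigma=1$ we have $\kappa=1$, and the constant in (5) is the best possible.

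In a case-control study of size $n$, the nonnull mean is $n^{1/2}\mu_1$, where $\mu_1\neq0$ is the standardized effect of a marker. Replacing $X_i$ by $-X_i$ if necessary, we obtain from Theorem 1 a finite-$m$ version of Corollary 2 of Xie et al. (2011).

**Corollary 1.** *If the nonnull mean in* (1) *is $n^{1/2}\mu_1$ and $n\geqslant2(a+\sigma b)^2\mu_1^{-2}\log m$, then the oracle rule satisfies* (5).

### 3·2. *Adaptive recovery*

The oracle rule depends on $\beta$, $\tau$ and $\sigma$, but the point $a\ell$ depends only on $m$ and the chosen $\gamma$. It can therefore be used as a threshold.

**Theorem 3.** *Under the conditions of Theorem* 1, *the rule $\delta_i=\mathrm I(|X_i|>a\ell)$ satisfies*

$$
\text{FD}\leqslant2r_m/a,\qquad \text{FN}\leqslant r_m/b.
$$

The adaptive procedure of Xie et al. (2011) rejects when $|X_i|>a\ell$, and also when $\hat f(X_i)>2\varphi(X_i)$, where

$$
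\hat f(x)=\frac1{mh}\sum_{j=1}^m\varphi\Big(\frac{x-X_j}{h}\Big),\qquad h=m^{-\rho},\quad 0<\rho<1/2.
$$

Their Theorem 3 asserts that, with $\rho=1{\cdot}34\,m^{-1/5}$ and strict inequality in (4), both error counts are $O(r_m)$. The assertion about FN follows from our Theorem 3, since further rejections cannot increase FN. The assertion about FD fails for every choice of $\rho$ in this range.

**Proposition 1.** *In model* (1), *fix $\beta,\sigma,\tau$ and $\gamma$, and let $h=h_m\in[m^{-1/2},1]$ be nonrandom. For all large $m$, the kernel procedure satisfies*

$$
\text{FD}\geqslant1/(15h\ell), \tag{6}
$$

*and, whenever $h\ell\geqslant6$,*

$$
\text{FD}\geqslant m\varphi(4/h)/4\geqslant\varphi(0)\,m^{5/9}/4. \tag{7}
$$

*Consequently $\liminf_{m\to\infty}\text{FD}\geqslant1/90$.*

For $\rho=1{\cdot}34\,m^{-1/5}$ we have $h\to1$, and (7) shows that FD is of order $m$. If $h=1{\cdot}34\,m^{-1/5}$ was intended instead, (6) shows that FD still tends to infinity. The published proof relies on the bound $\varphi\{(X_i-X_k)/h\}/\varphi(X_i)\leqslant1$ when applying McDiarmid's inequality. This bound is false whenever $|X_i-X_k|<h|X_i|$.

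Deleting the kernel step thus repairs the result, and also allows equality in (4).

### 3·3. *Illustration*

Table 1 evaluates our bounds for $m=500\,000$ and $\epsilon_m=2\times10^{-4}$. It also shows the simulation averages reported in Table 2 of Xie et al. (2011) at the sample size of Corollary 1. In line with Proposition 1, the reported error of the kernel procedure does not fall as $\gamma$ increases.

Table 1. *Upper bounds on* FD + FN, *and ranges of the published simulation averages over three odds ratios*

| $\gamma$ | Oracle, bound (5) | Oracle, simulated | Threshold, Theorem 3 | Kernel, simulated |
|---|---|---|---|---|
| 0 | 0·21 | 0·10–0·14 | 0·29 | 2·57–3·10 |
| 0·2 | 0·013 | 0·00 | 0·018 | 2·55–3·12 |

## 4. Discussion

The proofs of Theorems 1 and 3 use only the distribution of each pair $(\theta_i,X_i)$, so both bounds hold for the same rules under arbitrary dependence between markers. Theorem 3 also holds, with the same proof, when the nonnull markers have their own means and variances satisfying $|\mu_{m,i}|\geqslant(a+\sigma_ib)\ell$. Independence is used for the optimality of the oracle rule, and hence for Theorem 2(ii), and in Proposition 1.

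Like the original theorem, our results treat the scores as exactly normal. For real score statistics, the accuracy of this approximation far into the tails requires separate study. We have not revisited Theorem 1 of Xie et al. (2011), which is a separate calculation concerning error rates rather than error counts.

## Appendix

For $z>0$ we have the standard bound

$$
\Phi(-z)\leqslant\int_z^\infty(x/z)\varphi(x)\,\mathrm dx=\varphi(z)/z. \tag{A1}
$$

*Proof of Theorem* 1. Condition (4) gives $(a\ell-\mu_m)/\sigma\leqslant-b\ell$. In (2), bound the minimum by $g_0$ to the right of $a\ell$ and by $g_1$ to the left. By (A1) and (3),

$$
\text{FD}+\text{FN}\leqslant m\Phi(-a\ell)+m\epsilon_m\Phi(-b\ell)\leqslant\frac{m\varphi(a\ell)}{a\ell}+\frac{m\epsilon_m\varphi(b\ell)}{b\ell}=\Big(\frac1a+\frac1b\Big)r_m.\qquad\square
$$

*Proof of Theorem* 2. (i) Here $\mu_m=(a+\sigma b)\ell$. Put $G_j(v)=g_j(a\ell+v/\ell)/(\ell r_m)$ for $j=0,1$. By (3),

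$$
G_0(v)=(1-\epsilon_m)\exp\Big(-av-\frac{v^2}{2\ell^2}\Big),\qquad G_1(v)=\frac1\sigma\exp\Big(\frac{bv}\sigma-\frac{v^2}{2\sigma^2\ell^2}\Big).
$$

The substitution $x=a\ell+v/\ell$ gives

$$
\text{FD}/r_m=\int G_0\,\mathrm I(G_0<G_1)\,\mathrm dv,\qquad \text{FN}/r_m=\int G_1\,\mathrm I(G_1\leqslant G_0)\,\mathrm dv.
$$

Both integrands are at most $\min(e^{-av},\sigma^{-1}e^{bv/\sigma})$, which is integrable. The pointwise limits $e^{-av}$ and $\sigma^{-1}e^{bv/\sigma}$ of $G_0$ and $G_1$ cross only at $v_0=\sigma\log\sigma/(\sigma a+b)$, where both equal $\kappa$. By dominated convergence,

$$
\text{FD}/r_m\to\int_{v_0}^\infty e^{-av}\,\mathrm dv=\kappa/a,\qquad \text{FN}/r_m\to\int_{-\infty}^{v_0}\sigma^{-1}e^{bv/\sigma}\,\mathrm dv=\sigma\kappa/b.
$$

(ii) Now $\mu_m=\lambda(a+\sigma b)\ell$ for a fixed $\lambda\in(0,1)$. Uniformly for $x\in[\lambda a\ell,\lambda a\ell+1]$,

$$
x^2/2=\lambda^2a^2\log m+O(\ell),\qquad (x-\mu_m)^2/(2\sigma^2)=\lambda^2b^2\log m+O(\ell).
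$$

On this interval, therefore,

$$
g_0(x)=m^{-\gamma+(1-\lambda^2)a^2+o(1)},\qquad g_1(x)=m^{-\gamma+(1-\lambda^2)b^2+o(1)}.
$$

Since $a>b$, the integral in (2) exceeds $m^{-\gamma+\eta}$ for large $m$, with $\eta=(1-\lambda^2)b^2/2$. No rule has a smaller total error than this integral. $\square$

*Proof of Theorem* 3. We have $\text{FD}\leqslant2m\Phi(-a\ell)$. A missed signal has $X_i\leqslant a\ell$, so $\text{FN}\leqslant m\epsilon_m\Phi(-b\ell)$. Now apply (A1) and (3). $\square$

*Proof of Proposition* 1. Take $m$ large enough that $\epsilon_m\leqslant1/2$. The term $j=i$ alone gives

$$
\hat f(X_i)\geqslant\varphi(0)/(mh)=2\varphi(z),\qquad z=\{2\log(2mh)\}^{1/2}\in[1,2^{1/2}\ell].
$$

Every marker with $|X_i|>z$ is therefore rejected. The inequality $\Phi(-z)\geqslant z\varphi(z)/(1+z^2)$ for $z>0$ (Gordon, 1941) gives $\Phi(-z)\geqslant\varphi(z)/(2z)$ for $z\geqslant1$. Hence

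$$
\text{FD}\geqslant2m(1-\epsilon_m)\Phi(-z)\geqslant\frac{m\varphi(z)}{2z}=\frac{\varphi(0)}{4hz}\geqslant\frac1{15h\ell},
$$

which is (6).

Suppose next that $h\ell\geqslant6$, and condition on $\theta_i=0$ and $X_i=x\in[3/h,4/h]$. Since $4/h\leqslant2\ell/3$,

$$
\varphi(x)\geqslant\varphi(4/h)\geqslant\varphi(0)\,m^{-4/9}. \tag{A2}
$$

Let $W=(mh)^{-1}\sum_{j\neq i}\varphi\{(x-X_j)/h\}$, so that $\hat f(x)\geqslant W$, and let $w=E(W)$. The convolution of the null density with the kernel is the $N(0,1+h^2)$ density. Keeping only the null component of each $X_j$, and using $h\leqslant1$ and $hx\geqslant3$, we obtain

$$
\frac w{\varphi(x)}\geqslant\frac{(1-m^{-1})(1-\epsilon_m)}{(1+h^2)^{1/2}}\exp\Big\{\frac{h^2x^2}{2(1+h^2)}\Big\}\geqslant(1-m^{-1})(1-\epsilon_m)\frac{e^{9/4}}{2^{1/2}}\geqslant4
$$

for large $m$. The summands of $W$ are independent and lie in $[0,1/(mh)]$, so $\text{var}(W)\leqslant w/(mh)$. By Chebyshev's inequality, (A2) and $mh\geqslant m^{1/2}$,

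$$
\text{pr}\{W\leqslant2\varphi(x)\}\leqslant\text{pr}(W\leqslant w/2)\leqslant\frac4{mhw}\leqslant\frac1{mh\varphi(x)}\leqslant\frac{m^{-1/18}}{\varphi(0)}.
$$

For large $m$, a null marker with score in $[3/h,4/h]$ is thus rejected with conditional probability at least $1/2$. The interval has length at least one, so

$$
\text{FD}\geqslant m(1-\epsilon_m)\varphi(4/h)/2\geqslant m\varphi(4/h)/4.
$$

With (A2), this proves (7). The last assertion follows from (6) when $h\ell<6$ and from (7) otherwise. $\square$

## References

Butucea, C., Ndaoud, M., Stepanova, N. A. & Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* **46**, 1837–75.

Donoho, D. & Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**, 962–94.

Donoho, D. L. & Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–55.

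Gao, Z. & Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli* **26**, 2605–38.

Genovese, C. R., Jin, J., Wasserman, L. & Yao, Z. (2012). A comparison of the lasso and marginal regression. *J. Mach. Learn. Res.* **13**, 2107–43.

Gordon, R. D. (1941). Values of Mills' ratio of area to bounding ordinate and of the normal probability integral for large values of the argument. *Ann. Math. Statist.* **12**, 364–6.

Ji, P. & Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Statist.* **40**, 73–103.

Jin, J. & Ke, Z. T. (2016). Rare and weak effects in large-scale inference: methods and phase diagrams. *Statist. Sinica* **26**, 1–34. arXiv:1410.4578.

Xie, J., Cai, T. T. & Li, H. (2011). Sample size and power analysis for sparse signal recovery in genome-wide association studies. *Biometrika* **98**, 273–90.
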